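\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\sig}{\sigma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
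\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bTe}{\boldsymbol\Theta}
\newcommand{\hbG}{\widehat{\mathbf G}}
\newcommand{\hbH}{\widehat{\bH}}
\newcommand{\hbU}{\widehat{\bU}}
\newcommand{\hbV}{\widehat{\bV}}
\newcommand{\hbW}{\widehat{\bW}}
\newcommand{\hbTe}{\widehat{\bTe}}
\newcommand{\hcalW}{\widehat{\mathcal W}}
\newcommand{\hS}{\widehat S}
\newcommand{\barbZ}{\overline{\bZ}}
\newcommand{\calO}{\mathcal O}
\newcommand{\calV}{\mathcal V}
\newcommand{\upl}{^{(l)}}
\newcommand{\upm}{^{(m)}}

\title{A Short Proof of the Error Bounds for\\ Clustering of Diverse Multiplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the main theorem of \citet{PW}: their spectral algorithm misclassifies a fraction $O(K^2/(n\rho_n))$ of the layers of a diverse multiplex network with $n$ nodes, subspace dimensions at most $K$ and sparsity $\rho_n$. We treat $K$-means as a search for a nearest subspace, so that its analysis reduces to a triangle inequality and a majority count. No tensor decomposition is needed. The same argument improves their bounds for subspace estimation and community detection, without any concentration inequality for sums over layers. One hypothesis of the theorem, that the groups of layers have ``different'' subspaces, has to be made precise. If it means only that they are pairwise distinct, we show that the theorem is false. We prove the theorem, with the original rate and probability, when no subspace lies in the sum of the others, and also whenever the singular value bound used in the original proof holds.
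\end{abstract}

\noindent{\bf Keywords:} Multiplex Network, Spectral Clustering, $K$-means, Subspace Estimation

\section{Introduction}

\subsection{Multiplex network models}

A multiplex network consists of several graphs, called layers, on one set of nodes. \citet{PW} proposed a model in which the layers form hidden groups, and two layers of one group share a subspace but need share nothing else. Their main result, Theorem~1 of their paper, bounds the error with which a spectral algorithm finds the groups. Their Theorem~2 and Corollary~1 build on it and concern the subspaces and the communities. We reprove all three statements for the same algorithms, and keep their numbering. All references to that work are to its arXiv version.

\subsection{The DIMPLE framework}

Let the layers $l\in[L]=\{1,\dots,L\}$ be split into groups $S_1,\dots,S_M$ of sizes $L_1,\dots,L_M$. In the DIverse MultiPLEx Generalized Dot Product Graph ({\bf DIMPLE-GDPG}) model, the connection probabilities are
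\begin{equation}\label{eq:model}
\bP\upl=\bV\upm\bQ\upl(\bV\upm)^T\in[0,1]^{n\times n},\qquad l\in S_m,
\end{equation}
where $\bV\upm$ has $K_m$ orthonormal columns, $\bQ\upl$ is symmetric and $n\ge2$. The data are symmetric matrices $\bA\upl$ with zero diagonals and independent entries $\bA\upl_{ij}\sim{\rm Bernoulli}(\bP\upl_{ij})$, $i<j$. The {\bf DIMPLE} model is the special case of stochastic block models, $\bP\upl=\bZ\upm\bB\upl(\bZ\upm)^T$. There $\bZ\upm$ is a community membership matrix, and $\bV\upm$ is obtained by normalizing its columns.

\medskip\noindent
The paper contributes the following.
\begin{enumerate}
\item A short proof of the between-layer clustering bound (Theorem~\ref{th:between}). Apart from linear algebra, it quotes only two standard inequalities, each applied to a single random graph.
\item A repair of the identifiability hypothesis. Lemma~1 of \citet{PW}, on which their proofs rest, does not follow from pairwise distinctness of the subspaces, and neither do their theorems (Proposition~\ref{prop:example}). Our proof covers every case in which the conclusion of that lemma holds, and many in which it does not.
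\item A deterministic deduction of the subspace and community bounds from the same random event (Theorem~\ref{th:subspace} and Corollary~\ref{cor:within}). The bounds on the average errors improve by a factor of at least $K^2M$, where $K=\max_m K_m$.
\end{enumerate}

Section~\ref{sec:fit} recalls the algorithms, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in Section~\ref{sec:proofs}.

\subsection{Related work}

Model \eqref{eq:model} extends the common subspace model of \citet{Arroyo} and the mixture of block models of \citet{Jing}. Later work on it has aimed at perfect clustering of the layers, by sparse subspace clustering \citep{NP}, comparison of centered projectors \citep{Psigned}, two-to-infinity perturbation bounds \citep{PDK} and tensor iterations \citep{Psparse}. We know of no proof of the present bounds simpler than the original one, and we compare with it.

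For their Theorem~1, \citet{PW} build a Tucker decomposition of the tensor of projectors and study a Kronecker factorization of its core. They then apply the Davis--Kahan theorem twice and quote a $K$-means lemma from \citet{LL}. For their Theorem~2, they add a perturbation analysis of normalized membership matrices and the inequalities of \citet{LL} for linear and quadratic sums of random matrices. We keep their order of steps, which the algorithms dictate, and their use of the norm bound of \citet{LR}. The tensor analysis, the analysis of membership matrices and the inequalities for sums all disappear. The perturbation and $K$-means steps are proved directly, in a few lines each.

Several of the ideas we use are known. Lemma~\ref{lem:svd} is a standard consequence of the optimality of the truncated SVD (see \citealp{ZX}), and inequality \eqref{eq:residual} is a residual bound in the manner of \citet{DK}. The view of the $K$-means cost as a distance between projectors appears in \citet{BJ}, and \citet{Meila} compared this distance with the misclassification rate for nearby partitions. Bounds similar to Lemma~\ref{lem:kmeans} were obtained from the geometry of the cluster centers by \citet{LR} and \citet{MS}.

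\subsection{Notations}

We write $\|\bX\|$, $\|\bX\|_F$ and $\|\bX\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry, and $\sig_k(\bX)$ for the $k$-th largest singular value. The vector of ones is $\bone$, and $e_j$ are the coordinate vectors. The set of $N\times k$ matrices with orthonormal columns is $\calO_{N,k}$. For $\bU,\bV\in\calO_{N,k}$, the Frobenius $\sin\Theta$ distance $d(\bU,\bV)$ is given by
\begin{equation}\label{eq:dist}
d^2(\bU,\bV)=\|(\bI-\bV\bV^T)\bU\|_F^2=k-\|\bV^T\bU\|_F^2=\tfrac12\|\bU\bU^T-\bV\bV^T\|_F^2 .
\end{equation}
By the last expression, $d$ is a metric on $k$-dimensional subspaces. The clusters of a partition are always nonempty. The \emph{basis} of a partition of $[N]$ into $k$ clusters is the matrix in $\calO_{N,k}$ whose columns are the normalized cluster indicators.

The letter $C$ denotes positive constants that may change from line to line. As in the original proofs, they depend only on the constants in the assumptions and on the parameters $\tau$ and $\eps$ below.

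\section{Fitting the DIMPLE and the DIMPLE-GDPG models}\label{sec:fit}

The three algorithms below are those of \citet{PW}, written without tensors. The number of groups and the dimensions are known. The \emph{cost} of a partition of the rows of a matrix is the sum of the squared distances from the rows to their cluster means. A partition into $k$ clusters is a $(1+\eps)$-\emph{approximate $K$-means solution} if its cost is at most $1+\eps$ times the minimum. Our results hold for every such solution.

\subsection{Between-layer clustering}

\begin{alg}\label{alg:between}
For each $l$, let $\hbU_l$ consist of the $\operatorname{rank}(\bP\upl)$ orthonormal eigenvectors of $\bA\upl$ with the largest absolute eigenvalues. Let $\hbTe\in\RR^{n^2\times L}$ have columns $\vect(\hbU_l\hbU_l^T)$, and let $\hcalW\in\calO_{L,M}$ consist of its $M$ leading right singular vectors. Return a $(1+\eps)$-approximate $K$-means solution $\hS_1,\dots,\hS_M$ for the rows of $\hcalW$.
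\end{alg}

The error $R_{BL}$ is the fraction of misclassified layers, minimized over relabelings. We number the estimated groups so that this minimum is attained.

Let $\calV_m$ be the column space of $\bV\upm$ and $\bPi_m=\bV\upm(\bV\upm)^T$. If $\bC\in\{0,1\}^{L\times M}$ is the membership matrix of the true groups, the noiseless version of $\hbTe$ is
\begin{equation}\label{eq:Theta}
\bTe=\bPsi\bC^T,\qquad \bPsi=[\vect(\bPi_1)|\cdots|\vect(\bPi_M)].
\end{equation}

\subsection{Fitting invariant subspaces and within-layer clustering}

\begin{alg}\label{alg:subspace}
Put $\hbG\upl=(\bA\upl)^2-\diag(\bA\upl\bone)$. For each $m$, return the matrix $\hbV\upm$ of the $K_m$ leading singular vectors of $\hbH\upm=\sum_{l\in\hS_m}\hbG\upl$.
\end{alg}

\begin{alg}\label{alg:within}
In the DIMPLE model, return for each $m$ a $(1+\eps)$-approximate $K$-means solution with $K_m$ clusters for the rows of $\hbV\upm$.
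\end{alg}

The errors of Algorithm~\ref{alg:subspace} are $R_{S,max}=\max_m d(\hbV\upm,\bV\upm)$ and $R_{S,ave}=M^{-1}\sum_m d^2(\hbV\upm,\bV\upm)$. The error $R_{WL}$ of Algorithm~\ref{alg:within} is the fraction of misclassified nodes, averaged over the groups. Each of the three is minimized over relabelings.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Assumptions}

The numbered assumptions of \citet{PW} are as follows, with all constants positive.
\begin{itemize}
\item[\bf A1.] $C_KK\le K_m\le K$ and $\underline c\,L/M\le L_m\le\bar c\,L/M$. In the DIMPLE model, all community sizes lie between $\underline c\,n/K$ and $\bar c\,n/K$.
\item[\bf A2.] The matrix $\barbZ=[\bV^{(1)}|\cdots|\bV^{(M)}]$, of rank $r$, satisfies $\sig_1(\barbZ)\le\kappa_0\,\sig_r(\barbZ)$.
\item[\bf A3.] $\rho_{n,l}:=\|\bP\upl\|_\infty\ge C_\rho\,n^{-1}\log n$.
\item[\bf A4.] $\sig_{K_m}(\bQ\upl)\ge C_\lambda\,\sig_1(\bQ\upl)$ for $l\in S_m$.
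\item[\bf A5.] $\underline c_\rho\,\rho_n\le\rho_{n,l}\le\bar c_\rho\,\rho_n$, where $\rho_n$ is the average of the $\rho_{n,l}$.
\item[\bf A6.] $\|\bP\upl\|_F^2\ge C_{0,P}^2\,n^2\rho_{n,l}^2/K$.
\end{itemize}
In the DIMPLE model, {\bf A4} may be imposed on $\bB\upl$ instead. By {\bf A1}, this only changes $C_\lambda$.

In addition, \citet{PW} ask in words that the subspaces be different. What Algorithm~\ref{alg:between} needs is measured by
\[
\gamma=\min\{1,\ \sig_M(\bPsi)\}.
\]
Their Lemma~1 asserts that $\sig_M^2(\bTe)\ge KL/(CM)$. By \eqref{eq:Theta} and {\bf A1}, this amounts to
\begin{equation}\label{eq:PW}
\sig_M^2(\bPsi)\ge K/C ,
\end{equation}
which implies $\gamma\ge1/C$. We only need the latter inequality. It already holds if ``different'' is read in the following qualitative sense.
\begin{itemize}
\item[\bf A0.] No $\calV_m$ is contained in $\sum_{j\ne m}\calV_j$.
\end{itemize}

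\begin{lem}\label{lem:gamma}
Under {\bf A0} and {\bf A2}, $\gamma\ge\kappa_0^{-2}$.
\end{lem}

Assumption {\bf A0} brings in no new constant, and it allows the subspaces to share all but one of their dimensions. For $K\ge2$ it gives the inequality $r\ge M+1$, which \citet{PW} infer from the subspaces being different. The weaker reading, pairwise distinctness, is not enough, even when that inequality is added.

\begin{prop}\label{prop:example}
For every $\eps\ge0$ there are DIMPLE models with $n\to\infty$, $K=4$, $M=5$, fixed $L$ and $\rho_n\ge1/2$, which satisfy {\bf A1}--{\bf A6} and $r\ge M+1$ and have pairwise distinct subspaces, but for which $\gamma=0$. With probability tending to one, $R_{BL}$, $R_{S,max}$, $R_{S,ave}$ and $R_{WL}$ all exceed a positive constant.
\end{prop}

\subsection{The between-layer clustering error}

Each step of Algorithm~\ref{alg:between} is controlled in the metric $d$. The first two lemmas are deterministic, and the third concerns one layer at a time. Put
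\[
\delta=K/\sqrt{n\rho_n}.
\]

\begin{lem}\label{lem:svd}
Let $\bU\in\calO_{N,k}$ span the column space of a rank $k$ matrix $\bX$, and let $\hbU$ consist of $k$ leading left singular vectors of $\bX+\bE$. Then
$\sig_k(\bX)\,d(\hbU,\bU)\le2\min\{\|\bE\|_F,\sqrt k\,\|\bE\|\}$.
\end{lem}

\begin{lem}\label{lem:kmeans}
Let $\bW$ be the basis of a partition of $[N]$ into $k$ clusters of sizes at most $N_{\max}$, and let $\bU\in\calO_{N,k}$. After relabeling, any $(1+\eps)$-approximate $K$-means solution with $k$ clusters for the rows of $\bU$ differs from that partition in at most $8(1+\eps)\,N_{\max}\,d^2(\bU,\bW)$ points.
\end{lem}

\begin{lem}\label{lem:layer}
Let {\bf A3}--{\bf A6} hold and $\tau>0$. Then $\sig_{K_m}(\bP\upl)\ge n\rho_n/(CK)$ for $l\in S_m$. There is a constant $\delta_0\in(0,1]$ such that, if $\delta\le\delta_0$, then on an event $\Omega$ of probability at least $1-Ln^{-\tau}$,
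\[
\|\bA\upl-\bP\upl\|\le C\sqrt{n\rho_n},\qquad d(\hbU_l,\bV\upm)\le C\delta\qquad\text{for all } m\in[M],\ l\in S_m .
\]
\end{lem}

\begin{thm}\label{th:between}
Let {\bf A1} and {\bf A3}--{\bf A6} hold, and let $\gamma>0$. For every $\tau>0$,
\begin{equation}\label{eq:general}
\PP\left\{R_{BL}\le\frac{C K^2}{\gamma^2\,n\rho_n}\right\}\ge1-Ln^{-\tau}.
\end{equation}
In particular, let {\bf A1}--{\bf A6} hold together with either {\bf A0} or \eqref{eq:PW}. If $L\le n^{\tau_0}$ and $\tau>\tau_0$, then
\begin{equation}\label{eq:main}
\PP\left\{R_{BL}\le\frac{C K^2}{n\rho_n}\right\}\ge1-Ln^{-\tau}\ge1-n^{-(\tau-\tau_0)}.
\end{equation}
\end{thm}

Inequality \eqref{eq:main} is the conclusion of Theorem~1 of \citet{PW}. Both $K$ and $M$ may grow with $n$.

\begin{rem}\label{rem:short}
{\bf A shortcut under \eqref{eq:PW}.} If one grants \eqref{eq:PW}, as the original proof does, then only Step~1 of the proof of Lemma~\ref{lem:layer} is needed. That step and Lemma~\ref{lem:svd} give $d^2(\hbU_l,\bV\upm)\le CK\delta^2$, and \eqref{eq:PW} cancels the extra factor $K$ in \eqref{eq:chain} below. Steps~2 and~3 serve only to extend the theorem from \eqref{eq:PW} to $\gamma\ge1/C$.
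\end{rem}

\subsection{The subspace fitting errors}

\begin{thm}\label{th:subspace}
Let {\bf A1} and {\bf A3}--{\bf A6} hold, and let $\gamma$ be bounded below by a positive constant, as it is under {\bf A0} and {\bf A2}, or under \eqref{eq:PW}. Let $MK^2\le n\rho_n$ and $\tau>0$. With probability at least $1-Ln^{-\tau}$,
\[
R_{S,max}\le C\,\frac{K^{3/2}\sqrt M}{\sqrt{n\rho_n}},\qquad R_{S,ave}\le C\,\frac{K^3}{n\rho_n}.
\]
\end{thm}

Theorem~2 of \citet{PW} assumes $MK^2/(n\rho_n)\to0$. Its bounds are $CK^{5/2}M/\sqrt{n\rho_n}$ and $CK^5M/(n\rho_n)$, each multiplied by a factor larger than one, and its failure probability is $CLn^{1-\tau}$. Theorem~\ref{th:subspace} therefore implies both bounds.

\subsection{The within-layer clustering error}

\begin{cor}\label{cor:within}
In the DIMPLE model, under the assumptions of Theorem~\ref{th:subspace}, $R_{WL}\le CK^2/(n\rho_n)$ with probability at least $1-Ln^{-\tau}$.
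\end{cor}

The corresponding bound of \citet{PW} is $CK^4M/(n\rho_n)$, again multiplied by a factor larger than one.

\section{Discussion}\label{sec:disc}

Two observations account for the brevity of the proofs. First, the matrices passed to $K$-means have orthonormal columns, so the cost being minimized is the squared distance that perturbation theory already controls. Cluster centers and their separation never enter. Second, a single layer is accurate enough to give the stated rates. The noise in a sum of layers can therefore be bounded term by term, and independence between layers is never used.

The second observation also marks a limit of the method: it shows no gain from averaging. In particular, we do not recover Remark~4 of \citet{PW}, which treats $M=1$ separately and gives a bound that decreases with $L$. Nor do we address the perfect clustering results cited in the introduction.

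\section{Appendix: proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:between}}

Since $R_{BL}\le1$ and $\gamma\le1$, we may assume that $\delta\le\delta_0$. On $\Omega$, Lemma~\ref{lem:layer} and \eqref{eq:dist} give $\|\hbTe-\bTe\|_F^2\le CL\delta^2$. By \eqref{eq:Theta}, $\sig_M^2(\bTe)\ge\sig_M^2(\bPsi)\min_mL_m>0$, and the column space of $\bTe^T$ is spanned by the basis $\bW$ of the true partition. Lemma~\ref{lem:kmeans}, followed by Lemma~\ref{lem:svd} with $\bX=\bTe^T$ and by {\bf A1}, yields
\begin{equation}\label{eq:chain}
L\,R_{BL}\le8(1+\eps)\,d^2(\hcalW,\bW)\max_mL_m
\le32(1+\eps)\,\frac{\max_mL_m}{\min_mL_m}\,\frac{\|\hbTe-\bTe\|_F^2}{\sig_M^2(\bPsi)}
\le\frac{CL\delta^2}{\gamma^2}.
\end{equation}
This proves \eqref{eq:general}. Lemma~\ref{lem:gamma} or \eqref{eq:PW} then gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{th:subspace}}

Since $d^2\le K$, we may again assume that $\delta\le\delta_0$ and work on $\Omega$. Put $\lambda=n\rho_n/K$, so that $\sqrt{n\rho_n}=\lambda\delta$. Fix a layer, drop its index and write $\bE=\bA-\bP$. The entries of $\bP$ lie in $[0,\rho_{n,l}]$, so
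\[
K_mC_\lambda^2\|\bP\|^2\le\|\bP\|_F^2\le\rho_{n,l}\,\bone^T\bP\bone\le n\rho_{n,l}\|\bP\|,
\]
and hence $\|\bP\|\le C\lambda$. Because $\bA$ is binary, the degree of node $j$ equals $\|\bA e_j\|^2\le(\rho_{n,l}\sqrt n+\|\bE\|)^2\le Cn\rho_n$. Therefore
\begin{equation}\label{eq:G}
\|\hbG-\bP^2\|\le2\|\bP\|\,\|\bE\|+\|\bE\|^2+Cn\rho_n\le C\lambda^2\delta .
\end{equation}

The matrix $\bH\upm=\sum_{l\in S_m}(\bP\upl)^2$ is a sum of positive semidefinite matrices with column space $\calV_m$. By Lemma~\ref{lem:layer}, $\sig_{K_m}(\bH\upm)\ge L_m\lambda^2/C$. Let $t_m=|\hS_m\triangle S_m|/L_m$. Applying \eqref{eq:G} to the layers in $\hS_m$, and $\|\bP\|\le C\lambda$ to those in $\hS_m\triangle S_m$, we get $\|\hbH\upm-\bH\upm\|\le CL_m\lambda^2(\delta+t_m)$. Lemma~\ref{lem:svd} now gives
\[
d(\hbV\upm,\bV\upm)\le C\sqrt K\,(\delta+t_m).
\]
By {\bf A1}, \eqref{eq:chain} and $M\delta^2\le1$, we have $\sum_mt_m^2\le(\sum_mt_m)^2\le(CMR_{BL})^2\le CM\delta^2$. Thus
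\begin{equation}\label{eq:sum}
\sum_{m=1}^Md^2(\hbV\upm,\bV\upm)\le CKM\delta^2,
\end{equation}
which implies both bounds. \qed

\subsection{Proof of Corollary~\ref{cor:within}}

As before, assume that $\delta\le\delta_0$. The matrix $\bV\upm$ is the basis of the partition into communities. By Lemma~\ref{lem:kmeans} and {\bf A1}, at most $C(n/K)\,d^2(\hbV\upm,\bV\upm)$ nodes are misclassified in group $m$. Sum over $m$, use \eqref{eq:sum} and divide by $Mn$. \qed

\subsection{Proof of supplementary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
By {\bf A0}, the column space of $\barbZ$ contains a vector $x_m$ orthogonal to all $\calV_j$ with $j\ne m$, and scaled so that $\|\bPi_mx_m\|=1$. The matrix $\bX=[x_1|\cdots|x_M]$ satisfies $\bX^T\bPi_m\bX=e_me_m^T$. Summing over $m$ gives $\bX^T\barbZ\,\barbZ^T\bX=\bI$. Hence $\|\bX\|\le1/\sig_r(\barbZ)\le\kappa_0$, because $\sig_1(\barbZ)\ge1$. For every $a\in\RR^M$,
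\[
\|a\|=\Big\|\bX^T\Big(\sum_ma_m\bPi_m\Big)\bX\Big\|_F\le\kappa_0^2\,\|\bPsi a\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:svd}]
Let $\bT=\bI-\hbU\hbU^T$. In both the operator and the Frobenius norm, the truncated SVD approximates $\bX+\bE$ at least as well as $\bX$ does. So the norm of $\bT(\bX+\bE)$ is at most that of $\bE$, and the norm of $\bT\bX$ is at most twice that of $\bE$. It remains to note that $\sig_k(\bX)\|\bT\bU\|_F\le\|\bT\bX\|_F\le\sqrt k\,\|\bT\bX\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kmeans}]
Multiplication by $\bW\bW^T$ replaces each row by its cluster mean. By \eqref{eq:dist}, the cost of a partition with basis $\bW$ is therefore $d^2(\bU,\bW)$. If $\hbW$ is the basis of the approximate solution, the triangle inequality gives
\[
d(\hbW,\bW)\le d(\hbW,\bU)+d(\bU,\bW)\le2\sqrt{1+\eps}\;d(\bU,\bW).
\]
Let estimated cluster $a$ and true cluster $b$ have sizes $\widehat N_a$ and $N_b$, with $N_{ab}$ points in common. Put $q_a=\max_bN_{ab}/N_b$. Since $\sum_bN_{ab}=\widehat N_a$,
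\[
d^2(\hbW,\bW)=\sum_a\Big(1-\sum_b\frac{N_{ab}}{\widehat N_a}\,\frac{N_{ab}}{N_b}\Big)\ge\sum_a(1-q_a).
\]
Match each $a$ with $q_a>1/2$ to a cluster $b$ attaining the maximum. No $b$ is used twice, since two disjoint sets cannot both contain more than half of it. Match the remaining clusters arbitrarily. Cluster $a$ misses a fraction $1-q_a$ of its partner if $q_a>1/2$, and a fraction at most $1\le2(1-q_a)$ otherwise. So at most $2N_{\max}\,d^2(\hbW,\bW)$ points are misclassified.
\end{proof}

The last lemma uses two published inequalities.
\begin{itemize}
\item[(F1)] \citep[Theorem~5.2]{LR} Let $\bA$ be the adjacency matrix of a graph on $n$ nodes whose edges are independent and have probabilities at most $\rho$, where $n\rho\ge c_0\log n$ and $c_0>0$. For every $s>0$, $\|\bA-\EE\bA\|\le C(s,c_0)\sqrt{n\rho}$ with probability at least $1-n^{-s}$.
\item[(F2)] \citep[Theorem~6.10]{BLM} Let $\xi$ have independent coordinates in $[0,1]$, and let $f$ be convex and $1$-Lipschitz in the Euclidean norm. Then $\PP\{f(\xi)>\EE f(\xi)+t\}\le e^{-t^2/2}$ for $t>0$.
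\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Fix $l\in S_m$ and drop the indices. Write $\bE=\bA-\bP$, $\sig=\sig_{K_m}(\bP)$ and $\rho=\rho_{n,l}$. By {\bf A5}, $\rho$ and $\rho_n$ agree up to constants.

\emph{Step 1.} By {\bf A4} and {\bf A6}, $\sig\ge C_\lambda\|\bP\|_F/\sqrt K\ge C_\lambda C_{0,P}\,n\rho/K$. The matrix $\bP-\EE\bA$ is diagonal with norm at most $\rho$. So {\bf A3} and (F1) give $\|\bE\|\le C\sqrt{n\rho}$ with probability at least $1-n^{-\tau-1}$.

\emph{Step 2.} Let $s_j=(\bP\bone)_j$. By independence of the edges, $\EE(\bE^2)$ is diagonal, with $j$-th entry at most $s_j$. Also $\sig^2\bV\bV^T\preceq\bP^2$, so that $\sig^2(\bV\bV^T)_{jj}\le\sum_i\bP_{ij}^2\le\rho s_j$. Hence
\[
\EE\|\bE\bV\|_F^2\le\sum_js_j(\bV\bV^T)_{jj}\le\frac{\rho\,\|\bP\bone\|^2}{\sig^2}\le\frac{n\rho}{C_\lambda^2}.
\]
The function $\|\bE\bV\|_F/\sqrt2$ of the edge variables is convex and $1$-Lipschitz. Thus (F2), with $t^2=2(\tau+1)\log n\le Cn\rho$, gives $\|\bE\bV\|_F\le C\sqrt{n\rho}$ with probability at least $1-n^{-\tau-1}$.

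\emph{Step 3.} Let $\Omega$ be the event that both bounds hold in all layers. Its probability is at least $1-2Ln^{-\tau-1}\ge1-Ln^{-\tau}$. The projector $\bT=\bI-\hbU\hbU^T$ commutes with $\bA$, and $\|\bT\bA\|=\sig_{K_m+1}(\bA)\le\|\bE\|$. The identity $\bT\bV\bQ=\bT\bP\bV=(\bT\bA)(\bT\bV)-\bT\bE\bV$ therefore gives
\begin{equation}\label{eq:residual}
\sig\,d(\hbU,\bV)\le\|\bE\|\,d(\hbU,\bV)+\|\bE\bV\|_F .
\end{equation}
On $\Omega$, both $\|\bE\|$ and $\|\bE\bV\|_F$ are at most $C_1\delta\sig$ for some constant $C_1\ge1$. If $\delta\le\delta_0:=1/(2C_1)$, then \eqref{eq:residual} yields $d(\hbU,\bV)\le2C_1\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

None of the preceding proofs depends on this section.

\emph{The model.} Let $n\ge16$ be a multiple of $8$. Split the nodes into two halves, and each half into four equal cells. Four cells can be paired off in three ways, which we call $+$, $-$ and $0$. Pairing the cells of the first half in way $a$, and those of the second half in way $b$, produces four equal communities. Their projector is
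\[
\bPi_{ab}=\bJ+u_au_a^T+v_bv_b^T .
\]
Here $\bJ$ projects on the vectors that are constant on each half, and $u_a$ and $v_b$ are the normalized sign vectors of the pairings. These six vectors are orthonormal and lie in the kernel of $\bJ$.

Fix an integer $t>1+2\eps$. Take five groups, with labels $00$, $++$, $+-$, $-+$, $--$ and with $2,t,t,1,1$ layers respectively. Let group $00$ consist of layers $1$ and $2$. Set $\bB^{(1)}=\bI_4/2$, and $\bB\upl=\bI_4$ for $l\ge2$. The nonzero eigenvalues of $\barbZ\,\barbZ^T$ are $5,5,2,2,2,2,1,1$, so $r=8$ and {\bf A2} holds with $\kappa_0=\sqrt5$. Assumptions {\bf A1} and {\bf A3}--{\bf A6} plainly hold with constants independent of $n$. The five projectors are distinct. Up to scaling, they satisfy exactly one linear relation,
\[
\bPi_{++}+\bPi_{--}=\bPi_{+-}+\bPi_{-+},
\]
and so $\gamma=0$.

\emph{The singular vectors.} For $l\ge2$ we have $\bA\upl=\bP\upl-\bI$, so $\hbU_l\hbU_l^T$ is the true projector. Suppose that $\hbU_1\hbU_1^T$ is a linear combination of the five projectors. Taking traces shows that the coefficients sum to one, so $\hbU_1\hbU_1^T\bone=\bone$. The column space of $\hbU_1$ is invariant under $\bA^{(1)}$, so it contains the degree vector $\bA^{(1)}\bone$. This vector must then be constant on cells. But the degrees of two given nodes of a cell differ by the difference of two independent ${\rm Binomial}(n/4-2,1/2)$ variables, which vanishes with probability $O(n^{-1/2})$.

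Outside this event, $\hbTe$ has rank $5$. Its row space consists of all $f\in\RR^L$ that are constant on each of the four signed groups and satisfy $f_{++}+f_{--}=f_{+-}+f_{-+}$. Up to a rotation, which does not affect costs, the columns of $\hcalW$ are therefore:
\begin{itemize}
\item $e_1$ and $e_2$;
\item the normalized indicators of the layers with $a=+$ and of those with $a=-$;
\item the vector with entry $b/\sqrt{2t+2}$ on group $ab$, where $b$ is read as $1$, $-1$ or $0$.
\end{itemize}

\emph{The clustering.} Consider the partition that separates layers $1$ and $2$, keeps groups $++$ and $+-$, and merges groups $-+$ and $--$. Only the last column contributes to its cost, which is $1/(t+1)$. A partition in which layer $1$ or layer $2$ is not alone has cost at least $1/2>(1+\eps)/(t+1)$, from column $e_1$ or $e_2$. Hence every $(1+\eps)$-approximate solution has $\{1\}$ and $\{2\}$ as clusters, and $R_{BL}\ge1/L$.

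Finally, \eqref{eq:G} was derived without any condition on $\gamma$, and here $\delta\to0$. By Lemmas~\ref{lem:svd} and~\ref{lem:kmeans}, the subspaces and communities estimated from $\{1\}$ and from $\{2\}$ both converge in probability to those of group $00$. Under any relabeling, one of these two estimates is compared with a different group. So $R_{S,max}$, $R_{S,ave}$ and $R_{WL}$ also stay bounded away from zero. \qed

\end{document}
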